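# Dynamic treatment regimes: the limits of doubly robust learning under model misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential model double robustness permits inference on a fixed treatment path when, at each exposure, either the propensity score model or the outcome model is correct. We ask what this assumption, made for every path, permits for regimes that respond to intermediate covariates. We consider a fixed number of exposures, sparse logistic and linear working models, and bounded conditional second moments; misspecified functions are otherwise unrestricted. Call a regime *committed* if it follows the treatment that would naturally be given until it first overrides it, and at that time fixes all remaining treatments. For continuous covariates of fixed dimension and a sufficiently small overlap constant, the value of a regime is uniformly estimable if and only if the regime is committed, and the error is then $O(N^{-1/2})$. We next find the largest value that a learner can certify at a law with correct models, a continuous baseline covariate, and noise that is large relative to the influence of later covariates. For Gaussian noise, the last restriction disappears if validity is required for all overlap and moment bounds. Regimes that use only covariates can certify nothing beyond choosing the whole path at baseline. Regimes that also observe the natural treatment can certify exactly the value of an optimal stopping problem, which can be exponentially larger in the number of exposures. The lower bounds hold for every sample size.

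## 1 Introduction

Treatments in medicine and public policy are often given in stages, with later decisions made after the response to earlier ones has been seen. A dynamic treatment regime formalizes this feedback. Observational data are frequently the only basis for choosing a regime. In high dimensions their analysis rests on working models, some of which will be wrong.

Zhang, Ji and Bradic (2021), henceforth ZJB, obtain root-$N$ inference for a fixed two-exposure path under sparsity conditions, provided one of two working models is correct at each exposure. In their Section 6 they ask how decisions should be made when later-stage models cannot be trusted. They suggest estimating the mean outcome of each path given the baseline covariates and assigning the best path at the outset. This rule discards all later information. We determine how far their guarantee and their rule can be improved.

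### 1.1 Evaluation of regimes under dynamic setups

Fix $T\ge2$. We observe $N$ independent copies of $W=(S_1,A_1,\dots,S_T,A_T,Y)$, with binary treatments $A_t$. Bars denote histories, $A=\bar A_T$, and $\bar S_T\in\mathbb R^d$. The first coordinate of $S_1$ is an intercept, and every $S_t$ has at least one coordinate other than the intercept.

A law $P$ is specified by the law of $S_1$, the covariate transitions, the outcome kernel, and the propensity score (PS) functions $\pi_t(\cdot\mid\bar x_t,\bar a_{t-1})$. We read each law as a structural model with independent errors, so there is no unmeasured confounding. For a path $a\in\{0,1\}^T$, let $E^a$ denote expectation when the treatments are set to $a$. Write
$$\pi_t^a(\bar x_t)=\pi_t(a_t\mid\bar x_t,\bar a_{t-1}),\qquad \mu_t^a(\bar x_t)=E^a(Y\mid\bar S_t=\bar x_t).$$
The $\mu_t^a$ are the outcome regression (OR) functions. Let $g$ be the logistic function and let $1\le s\le d$.

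**Assumption 1** (Overlap and moments). Almost surely, $c_0\le\pi_t^a\le1-c_0$ for all $t$ and $a$, and $E(Y^2\mid\bar S_T,A)\le C_0^2$.

**Assumption 2** (Sequential model double robustness). For every $t$ and $a$, either $\pi_t^a=g(\bar x_t^\top\gamma)$ or $\mu_t^a=\bar x_t^\top\beta$, with a coefficient vector that may depend on $(t,a)$ and has at most $s$ nonzero entries.

We denote this class of laws by $\mathcal M(c_0,C_0)$.

When a regime is deployed, the mechanism that generated the data may still offer a *recommendation* $B_t\sim\pi_t(\cdot\mid\bar S_t,\bar A_{t-1})$, also called the natural value of treatment. A regime $q$ then draws $A_t\sim q_t(\cdot\mid\bar S_t,\bar B_t,\bar A_{t-1})$. Put
$$Q(a,b,\bar x_T)=\prod_{t=1}^Tq_t(a_t\mid\bar x_t,\bar b_t,\bar a_{t-1}),\qquad \Pi(a,b,\bar x_T)=\prod_{t=1}^T\pi_t(b_t\mid\bar x_t,\bar a_{t-1}).$$
The value of $q$ is given by the extended g-formula (Richardson and Robins, 2013):
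$$V_P(q)=E^q(Y)=\sum_{a,b}E^a\{Y\,Q(a,b,\bar S_T)\,\Pi(a,b,\bar S_T)\}.\tag{1.1}$$

A regime is *covariate-based* if it ignores the recommendations. It is a *baseline regime* if $Q$ depends only on $(a,x_1)$. The best baseline regime is the rule suggested by ZJB, with value
$$V^{\rm base}(P)=E\max_a\mu_1^a(S_1).$$
The best value over all regimes, $V^{\rm opt}(P)$, is attained by a covariate-based regime, because the recommendations carry no information beyond the recorded history.

### 1.2 Existing results

For a fixed path, sequentially doubly robust estimators were developed by Luedtke et al. (2017) and Rotnitzky et al. (2017), and in high dimensions by Bradic et al. (2024) and ZJB. Such estimators also exist for regimes that depend on covariates and natural treatment values (Díaz et al., 2023, 2026). These use outcome regressions specific to the regime. Searching over regimes with them therefore calls for outcome models for every candidate, and Assumption 2 does not supply those.

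Robins and Ritov (1997) showed that a counterfactual mean is not uniformly estimable when both nuisance functions are unrestricted; see also Aronow et al. (2021). Our lower bounds use their device of hiding a variable in a continuous covariate. Their result does not apply here, since we have a correct parametric model at every exposure and every fixed path is estimable. Our outcome perturbations resemble those used for sensitivity analysis and policy improvement under hidden confounding (Kallus and Zhou, 2018; Dorn et al., 2021).

Regimes that use natural treatment values were studied by Stensrud et al. (2024). The closest work is Laurendeau et al. (2026), whose initiation regimes follow the natural treatment for a time and then switch to an optimal dynamic regime. Nie et al. (2021) learn when to start a treatment. The idea of stopping and switching is thus not ours. In the work on natural values, the benefit comes from unrecorded information held by the decision maker, and our setting has none. To our knowledge, it is new that misspecification alone makes such regimes necessary, and that it forbids feedback after the switch.

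### 1.3 Addressing misspecification: overrides and commitment

A misspecified PS may depend on a feature of $S_1$ that is too irregular to be learned. A correct OR model ensures that this feature does not change the mean of any fixed continuation. The feature can nevertheless change which later treatment suits which later covariate value, and it can do so precisely among individuals whose recommendation is overridden. Feedback can therefore be evaluated until the first override, and not afterwards. Our main construction makes this exact for any number of exposures, while preserving any prescribed finite list of population moments.

## 2 Committed regimes and their estimator

Let $\tau=\tau(a,b)=\min\{t:a_t\ne b_t\}$ be the time of the first override, with $\tau=T+1$ if there is none. A regime is **committed** if there are functions $k_t^a$ such that
$$Q(a,b,\bar x_T)=k_t^a(\bar x_t)\quad\text{whenever }\tau(a,b)=t\le T.\tag{2.1}$$
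Such a regime may use all available information until it overrides. It then selects the remaining treatments without consulting later covariates or recommendations. A covariate-based regime is committed exactly when it is a baseline regime, as one sees by taking $b_1\ne a_1$.

Set $k_{T+1}^a=Q(a,a,\cdot)$ and $\mu_{T+1}^a=Y$. Let $I_t^a=\mathbb 1(\bar A_t=\bar a_t)$, with $I_0^a=1$ and $I_{T+1}^a=0$. By Lemma B.1, a committed regime has value
$$V_P(q)=\sum_a\sum_{t=1}^{T+1}E\{k_t^a\,(I_{t-1}^a-I_t^a)\,\mu_t^a\}.\tag{2.2}$$

Choosing among committed regimes is an optimal stopping problem under the *observational* law. Put $J_{T+1}=G_{T+1}=Y$ and, for $t\le T$,
$$G_t=\max\{\mu_t^a(\bar S_t):\bar a_{t-1}=\bar A_{t-1},\ a_t\ne A_t\},\qquad J_t=\max\{G_t,\ E(J_{t+1}\mid\bar S_t,\bar A_t)\}.$$
The best committed value is $V^{\rm stop}(P)=E(J_1)$, attained by a regime $q^{\rm stop}$. Always following the recommendation is a committed regime, so
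$$\max\{E(Y),V^{\rm base}\}\le V^{\rm stop}\le V^{\rm opt}.$$

To estimate (2.2), we use three classes of functions:

- $\mathcal F_t^\pi$ consists of the functions $g(\bar x_t^\top\gamma)$ with $\|\gamma\|_0\le s$, clipped to $[c_0,1-c_0]$.
- $\mathcal F_t^\mu$ consists of the functions $\bar x_t^\top\beta$ with $\|\beta\|_0\le s$, clipped to $[-C_0,C_0]$.
- $\mathcal H_t$ consists of the functions $\operatorname{sign}(\bar x_t^\top\theta)$ with $\|\theta\|_0\le2s$.

Algorithm 1 combines the pseudo-outcomes of Luedtke et al. (2017) with minimum distance fits in the manner of Yatracos (1985). Here $\mathbb P_N$ is the sample average, and optimizers are taken to within $1/N$.

> **Algorithm 1.** Evaluation and selection within a class $\mathcal Q$ of committed regimes.
>
> 1. For each path $a$, set $\tilde Y_{T+1}^a=Y$. For $t=T,\dots,1$, compute
> $$\hat\pi_t^a\in\arg\min_{f\in\mathcal F_t^\pi}\sup_{h\in\mathcal H_t}|\mathbb P_N\{h(I_t^a-I_{t-1}^af)\}|,$$
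> $$\hat\mu_t^a\in\arg\min_{f\in\mathcal F_t^\mu}\sup_{h\in\mathcal H_t}|\mathbb P_N\{hI_t^a(\tilde Y_{t+1}^a-f)\}|,$$
> $$\tilde Y_t^a=\hat\mu_t^a+\mathbb 1(A_t=a_t)(\tilde Y_{t+1}^a-\hat\mu_t^a)/\hat\pi_t^a.$$
> 2. Set $\hat V(q)=\sum_a\sum_{t=1}^{T+1}\mathbb P_N\{k_t^a(I_{t-1}^a\tilde Y_t^a-I_t^a\tilde Y_{t+1}^a)\}$, omitting the second term when $t=T+1$.
> 3. Return a maximizer $\hat q$ of $\hat V$ over $\mathcal Q$.

For a fixed path the sum in Step 2 telescopes to the usual doubly robust score. The algorithm serves to establish attainability, and we do not claim that it runs in polynomial time.

## 3 Sequential model doubly robust evaluation and learning

A *learner* $\hat q$ is a measurable, possibly randomized map from the sample to a regime. A statistic $\hat L$ is a *$\delta$-certificate* for $\hat q$ on a family of laws if $P\{V_P(\hat q)\ge\hat L\}\ge1-\delta$ for every $P$ in that family.

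**Theorem 3.1** (Convergence rates). *Let $\mathcal Q$ be a countable class of committed regimes. Suppose each class $\{k_t^a:q\in\mathcal Q\}$ has VC-subgraph dimension at most $v$. Put $r_N=[\{s\log(ed)+v\}/N]^{1/2}$. For a constant $\Lambda=\Lambda(T,c_0,C_0)$,*
$$\sup_{P\in\mathcal M(c_0,C_0)}E\sup_{q\in\mathcal Q}|\hat V(q)-V_P(q)|\le\Lambda r_N.$$
*Hence $\sup_{q\in\mathcal Q}V_P(q)-EV_P(\hat q)\le2\Lambda r_N+1/N$ on this class, and $\hat V(\hat q)-\Lambda r_N/\delta$ is a $\delta$-certificate on it.*

The lower bounds are local to a reference law, which may be as simple as a randomized trial with linear regressions.

**Assumption 3** (Reference law). The law $P\in\mathcal M(c,C)$ has an atomless $S_1$. For all paths, its OR models are correct at $t\le T-1$ and its PS models are correct at $t\ge2$. For some $\kappa>0$ and $\alpha\in(0,1/2]$, the residual $\varepsilon=Y-\mu_T^A(\bar S_T)$ satisfies
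$$P(\varepsilon\ge2\kappa\mid\bar S_T,A)\ge\alpha,\qquad P(\varepsilon\le-2\kappa\mid\bar S_T,A)\ge\alpha.$$

Put $c'=c\alpha/(4T)$ and $C'=C\sqrt{2/\alpha}$. Fix any finite vector $\phi(W)$ of $P$-integrable functions. The neighborhood $\mathcal N(P)$ consists of the laws $P'\in\mathcal M(c',C')$ with the following properties.

- **(N1)** The law of $S_1$ and the covariate transitions are those of $P$, and $(c')^T/4\le dP'/dP\le2/(\alpha c^T)$.
- **(N2)** For some $t<T$, the OR functions at exposures $1,\dots,t$ and the PS functions at exposures $t+1,\dots,T$ are those of $P$.
- **(N3)** $E_{P'}\phi=E_P\phi$, and the regime $q^{\rm stop}$ of $P$ has value $V^{\rm stop}(P)$ under $P'$.

By (N2), $V^{\rm base}$ is constant on $\mathcal N(P)$. We measure the amount of feedback that a regime uses after an override by
$$D_P(q)=\max_{t<T}\sum_aE^a\big|R_t^a-E^a(R_t^a\mid\bar S_t)\big|,\qquad R_t^a=\sum_{b:\,\bar b_t\ne\bar a_t}(Q\Pi)(a,b,\bar S_T).$$

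**Theorem 3.2** (Regimes that can be evaluated).

*(a) Under Assumption 3, for every regime $q$ and every $N$,*
$$\inf_{\hat V}\sup_{P'\in\mathcal N(P)}E_{P'}|\hat V-V_{P'}(q)|\ge\kappa D_P(q)/2.$$

*(b) Fix $d$ and let $c_0\le1/(32T)$. Restrict $\mathcal M(c_0,C_0)$ to laws whose covariates, apart from the intercept, have a density on $[-1,1]^{d-1}$. If (2.1) holds almost everywhere on this cube, the minimax absolute error for $V_P(q)$ is $O(N^{-1/2})$. Otherwise it is bounded below by a positive constant that does not depend on $N$.*

In the setting of part (b), the only covariate-based regimes that can be evaluated are the baseline regimes.

This does not yet exclude good decisions, since a learner might improve on a benchmark without estimating its own value. The next theorem addresses that possibility. Define the influence of the later covariates by
$$\omega=\sum_{t=1}^{T-1}\omega_t,\qquad\omega_t=\max_a\|\mu_{t+1}^a-\mu_t^a\|_{L^\infty(P^a)}.$$

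**Theorem 3.3** (Limits of learning). *Let Assumption 3 hold, let $K\ge1$, and let $N$ be arbitrary.*

*(a) If $K\omega\le\kappa$, every learner satisfies*
$$\sup_{P'\in\mathcal N(P)}\{V^{\rm stop}(P)-E_{P'}V_{P'}(\hat q)\}\ \ge\ (K-1)\{E_PV_P(\hat q)-V^{\rm stop}(P)\},\tag{3.1}$$
*and every $\delta$-certificate on $\mathcal N(P)$ satisfies*
$$P\{\hat L>V^{\rm stop}(P)\}\le(T-1)\delta.\tag{3.2}$$

*(b) If $K\omega\le c\kappa$ and the learner returns covariate-based regimes, then (3.1) and (3.2) hold with $V^{\rm base}$ in place of $V^{\rm stop}$. In (3.2), the factor $T-1$ can then be dropped.*

Part (b) shows that the rule of ZJB cannot be safely improved at such a law by using covariates. A learner that gains $\Delta$ over the rule at $P$ must, in the worst case, lose $(K-1)\Delta$ to it within $\mathcal N(P)$.

Call a sequence $(\hat q,\hat L)$ *honest* if, for every $(c_0,C_0)$,
$$\inf_{P\in\mathcal M(c_0,C_0)}P\{V_P(\hat q)\ge\hat L\}\to1.$$

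**Corollary 3.4** (The largest certifiable value). *Fix $d$ and $s$.*

*(a) There is an honest sequence with $\hat L\to V^{\rm stop}(P)$ in probability, at every $P$ in any of the classes $\mathcal M(c_0,C_0)$.*

*(b) Suppose $P$ satisfies Assumption 3 for every $\kappa$, with $\alpha$ depending on $\kappa$. Then every honest sequence has $P\{\hat L>V^{\rm stop}(P)\}\to0$.*

*(c) For learners of covariate-based regimes, both statements hold with $V^{\rm base}$ in place of $V^{\rm stop}$.*

The tail condition in (b) holds whenever $\varepsilon$ is conditionally Gaussian with variance bounded away from zero.

**Remark 1** (The conditions of ZJB). Let $T=2$, and suppose $P$ also satisfies Assumptions 1–4 of ZJB for each path. Let $\phi$ list the gradients of their four moment-targeting losses at the population minimizers. The population losses are strictly convex, so (N3) gives every neighbor the same minimizers, and hence the same working models and sparsity levels. By (N1), the moment and eigenvalue constants change only by bounded factors. Their assumptions therefore hold throughout $\mathcal N(P)$. Our lower bounds remain true even if all their nuisance parameters are revealed to the learner.

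**Remark 2** (The responsible case). For $T=2$, Assumption 2 covers four cases. If the second OR model is correct for all paths, re-optimizing $A_2$ after seeing $S_2$ cannot lower the value of a baseline regime. If both PS models are correct, any regime can be evaluated by weighting. Neither protection is available when only the first OR and the second PS are correct. This is case (1.4) of ZJB, and it is the case used in (N2).

## 4 Theoretical results for the least favorable laws

All the lower bounds follow from one construction. Fix $t<T$ and functions $f^a(\bar x_T)$ such that
$$|f^a|\le\kappa,\qquad E^a(f^a\mid\bar S_t)=0\quad\text{for all }a.\tag{4.1}$$
Define
$$\Gamma_{t,f}(q)=E^q\{\mathbb 1(\tau\le t)f^A(\bar S_T)\}=\sum_aE^a(R_t^af^a).\tag{4.2}$$

**Theorem 4.1** (Undetectable shifts). *Let Assumption 3 and (4.1) hold. For every $N$ and $\epsilon>0$, there is a finitely supported prior on $\mathcal N(P)$ with the following properties. If $P'$ is drawn from the prior and the sample is drawn from $P'$, then:*

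*(a) the marginal law of the sample is within $\epsilon$ of $P^N$ in total variation;*

*(b) every learner satisfies $E|V_{P'}(\hat q)-V_P(\hat q)-\Gamma_{t,f}(\hat q)|\le\epsilon$.*

The main difficulty is that a regime may override several times. The shift in (4.2) must be the same for every pattern of earlier overrides, and zero when there are none. Otherwise a regime could use a second override to turn the perturbation to its advantage. We achieve this with a product of bounded functions of hidden labels, one for each exposure up to $t$.

The moment conditions (N3) are enforced exactly by Lyapunov's convexity theorem, following the purification idea of Dvoretzky et al. (1951).

## 5 Examples

### 5.1 A randomized trial

Let $T=2$ and $S_1=(1,X)$, with $X$ uniform on $[-1,1]$. Let $S_2$ be an independent random sign, and assign both treatments by fair coins. Set
$$Y=\omega A_1(2A_2-1)S_2+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2)\text{ independent}.$$
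All four working models are correct, and
$$V^{\rm base}=0,\qquad V^{\rm stop}=\omega/2,\qquad V^{\rm opt}=\omega.$$

Let $c_0<1/32$ and $C_0^2\ge(\omega^2+\sigma^2)/(8c_0)$, and let $z$ be the upper $16c_0$-quantile of $N(0,1)$. Assumption 3 holds with $c=1/2$, $\alpha=16c_0$ and $\kappa=\sigma z/2$, and then $\mathcal N(P)\subseteq\mathcal M(c_0,C_0)$. Take, for instance, $\sigma=1$, $\omega=0.1$ and $c_0=0.01$. A covariate-based learner that attains the optimal value $0.1$ at $P$ has expected value below $-0.14$ at some neighbor, where the baseline rule still has value $0$.

Now consider two regimes that both set $A_2=\mathbb 1(S_2=1)$. One follows the first recommendation, and the other tosses its own fair coin for $A_1$. Under $P$ they give the same distribution of covariates, treatments and outcome, with value $\omega/2$. For the first, this value can be certified. For the second, when $\omega\le\sigma z/4$, no positive value can be certified except with probability $\delta$.

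The example also shows that the restriction on $\omega$ has the right order when $c_0$ is known. Theorem 3.3(a) applies for $\omega\le\sigma z/2$, which is of order $\sigma\sqrt{\log(1/c_0)}$ as $c_0\to0$. Conversely, let $q$ be the optimal regime, and let $F$ indicate that the observed treatments follow it. Every law $P'$ with overlap $c_0$ satisfies, for any $y$,
$$V_{P'}(q)\ge y-c_0^{-2}E_{P'}\{F(y-Y)_+\}.$$
The right side is an ordinary mean, so Chebyshev's inequality turns it into a certificate. Take $y=\omega-2\sigma\sqrt{\log(1/c_0)}$. At $P$ the expectation is at most $\sigma c_0^2$. The bound therefore exceeds $V^{\rm stop}$ once $\omega>\sigma\{4\sqrt{\log(1/c_0)}+2\}$.

### 5.2 Many exposures

For $p\in(0,1)$, define $m_0=1$ and $m_k=p\,m_{k-1}+(1-p)2^{1-k}$.

**Proposition 5.1.** *Suppose all $\mu_T^a$ are nonnegative and bounded. Suppose also that, at every history, the recommendation is an optimal action with probability at least $p$. Then*
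$$V^{\rm base}\ge2^{1-T}V^{\rm opt},\qquad V^{\rm stop}\ge m_TV^{\rm opt}\ge p^{T-1}V^{\rm opt}.$$
*There is a law as in Corollary 3.4(b), with all models correct and $s=2$, at which $V^{\rm opt}=1$, $V^{\rm base}=2^{1-T}$ and $V^{\rm stop}=m_T$.*

For $p>1/2$, access to the recommendations thus raises the largest certifiable value at this law by a factor exponential in $T$. With $T=5$ and $p=0.9$, the baseline rule has value $0.0625$, observed practice has value $0.59$, and $V^{\rm stop}\approx0.73$.

## 6 Discussion

At the laws covered by Theorem 3.3, the baseline rule of ZJB is the best that can be certified from covariates alone. A further improvement requires the natural treatment, although that variable is useless to someone who knows the law. Its statistical role is to identify the individuals whom the data represent without relying on a propensity score model.

These conclusions concern outcome models for fixed paths. A correct model for the continuation values of a particular regime is a further assumption, and it may make that regime estimable. Our least favorable laws are also irregular in $S_1$, so smoothness restrictions on the misspecified functions could change the answer.

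Two questions remain open. We have not found the exact certifiable value when $c_0$ is known and $\omega$ exceeds the threshold in Theorem 3.3. We have also not sought second-order rates for a single committed regime, such as those ZJB obtain for a fixed path.

# Supplementary Material

## A Notation

The constant $\Lambda$ depends only on $(T,c_0,C_0)$ and may change between lines. For a function $h$ of $\bar S_{t+1}$, or of $(\bar S_T,Y)$ when $t=T$, we repeatedly use
$$E(I_t^ah)=E^a\Big(h\prod_{u\le t}\pi_u^a\Big).\tag{A.1}$$
For any regime, define $V_P^\circ(q)=E^q(\mu_\tau^A)$, where $\mu_{T+1}^A=Y$.

## B Auxiliary lemmas

**Lemma B.1.** *Every regime satisfies $V_P^\circ(q)\le V^{\rm stop}(P)$. A committed regime satisfies (2.2) and $V_P(q)=V_P^\circ(q)$, and its $R_t^a$ is a function of $\bar S_t$. Some committed regime attains $V^{\rm stop}(P)$.*

**Lemma B.2.** *Fix $\eta\in(0,1)$ and $c\in(0,1/2]$. For a large enough integer $L$, there are measurable functions $p[z]$ and $\chi_j(p,z)$ of $p\in[c,1-c]$, $z\in\mathbb Z_L$ and $j\in\{0,1\}$ such that*
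$$\frac{\eta c}2\le p[z]\le1-\frac{\eta c}2,\qquad-\frac{\eta}{1-\eta}\le\chi_j\le\frac1{1-\eta}.$$
*Moreover, if $Z$ is uniform on $\mathbb Z_L$ and $B\mid Z\sim{\rm Bernoulli}(p[Z])$, then $B\sim{\rm Bernoulli}(p)$ and $E\{\chi_j(p,Z)\mid B\}=\mathbb 1(B=j)$.*

**Lemma B.3** (Lyapunov's convexity theorem). *Let $P_1$ be an atomless probability measure and $\Phi$ an integrable function with values in a Euclidean space. For every integer $n\ge1$, there is a partition into $n$ measurable cells, each of probability $1/n$, such that the integral of $\Phi$ over each cell is $n^{-1}\int\Phi\,dP_1$.*

**Lemma B.4** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *A class of functions bounded by one, with VC-subgraph dimension $v\ge1$, has $\epsilon$-covering numbers at most $(e/\epsilon)^{O(v)}$ in $L^2$ of any probability measure, for $0<\epsilon\le1$. Suppose a suitably measurable class $\mathcal G$ with envelope $F$ satisfies*
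$$\log\mathsf N(\epsilon\|F\|_{L^2(\nu)},\mathcal G,L^2(\nu))\le H\log(e/\epsilon)$$
*for all finitely supported $\nu$ and $0<\epsilon\le1$, where $H\ge1$. Then $E\sup_{\mathcal G}|\mathbb P_N-P|=O(\|F\|_{L^2(P)}\sqrt{H/N})$. The implied constants are universal.*

## C Proofs of the main results

### C.1 Proof of the result in Section 4

**Proof of Theorem 4.1.**

**Step 1.** We perturb the PS functions. Apply Lemma B.2 with $\eta=\alpha/(2T)$, and let $\mathcal Z=\mathbb Z_L^t$. For $z\in\mathcal Z$ and $u\le t$, replace $p_u=\pi_u(1\mid\bar x_u,\bar a_{u-1})$ by $p_u[z_u]$. Leave the later PS functions unchanged. The new functions have overlap $\eta c/2=c'$.

Let $\Pi_z$ be the corresponding version of $\Pi$, and define
$$\psi^a(\bar x_t,z)=1-\prod_{u\le t}\chi_{a_u}(p_u,z_u).$$
Averages over $\mathcal Z$ factor across coordinates. Lemma B.2 therefore gives, for all $(a,b,\bar x_T)$,
$$\frac1{|\mathcal Z|}\sum_z\Pi_z=\Pi,\qquad\frac1{|\mathcal Z|}\sum_z\Pi_z\psi^a=\mathbb 1(\bar b_t\ne\bar a_t)\,\Pi.\tag{C.1}$$

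The product of the $\chi$'s lies in $[-\eta(1-\eta)^{-t},(1-\eta)^{-t}]$. Since $(1-\eta)^{-t}\le(1-\alpha/2)^{-1}\le1+\alpha$ and $\eta\le\alpha/4$, we obtain
$$-\alpha\le\psi^a\le1+\alpha.\tag{C.2}$$

**Step 2.** We perturb the outcome. Fix $(\bar x_T,a)$, and take all expectations in this paragraph under the outcome kernel of $P$ at that history. Let $F=\{\varepsilon\ge2\kappa\}$ if $f^a(\bar x_T)\ge0$, and $F=\{\varepsilon\le-2\kappa\}$ otherwise. Define
$$\zeta=\frac{f^a}{E(\varepsilon\mid F)}\Big\{\frac{\mathbb 1_F}{P(F)}-1\Big\}.$$
The first factor lies in $[0,1/2]$. Thus $-1/2\le\zeta\le1/(2\alpha)$, while $E\zeta=0$ and $E(\zeta Y)=f^a$. By (C.2), the function $\ell_z=1+\psi^a\zeta$ lies in $[1/4,2/\alpha]$. It is a probability density with respect to the outcome kernel, and the tilted mean is $\mu_T^a+\psi^af^a$.

Let $P_z$ have these outcome kernels, the PS functions of Step 1, and the covariate kernels of $P$. It satisfies (N1) and Assumption 1 with $(c',C')$. The factor $\psi^a$ depends on the covariates only through $\bar x_t$, so (4.1) shows that $\mu_u^a$ is unchanged for $u\le t$. Hence (N2) holds, and Assumption 3 implies that $P_z$ satisfies Assumption 2.

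Using (C.1) with $b=a$, and then using it in (1.1), gives
$$\frac1{|\mathcal Z|}\sum_zP_z=P,\qquad\frac1{|\mathcal Z|}\sum_zV_{P_z}(q)=V_P(q)+\Gamma_{t,f}(q)\quad\text{for all }q.\tag{C.3}$$

**Step 3.** We hide $z$ in $S_1$. Let $\Phi(x_1)$ list, for every $z$, the conditional mean of $\phi$ and the conditional value of $q^{\rm stop}$ under $P_z$, given $S_1=x_1$. For an integer $M$, Lemma B.3 gives $M|\mathcal Z|$ cells $\mathcal C_{j,y}$, indexed by $j\le M$ and $y\in\mathcal Z$.

For $\xi\in\mathcal Z^M$, define $P_\xi$ as follows. Draw $S_1$ as under $P$. If $S_1\in\mathcal C_{j,y}$, draw the remaining variables as under $P_{y+\xi_j}$.

The properties verified in Step 2 hold conditionally on $S_1$, so they pass to $P_\xi$. For each $j$, the labels $y+\xi_j$ run once through $\mathcal Z$. The choice of cells and (C.3) therefore give
$$E_{P_\xi}\phi=E_P\phi,\qquad V_{P_\xi}(q^{\rm stop})=V^{\rm stop}(P)+\Gamma_{t,f}(q^{\rm stop}).$$
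The last term vanishes by Lemma B.1, (4.1) and (4.2). Thus $P_\xi\in\mathcal N(P)$ for every $\xi$.

**Step 4.** We take $\xi$ uniform. Call $\bigcup_y\mathcal C_{j,y}$ the $j$th block. With probability at least $1-N^2/M$, the $N$ baseline vectors fall in distinct blocks. Given such vectors, their labels are independent and uniform. By (C.3), the rest of the sample then has the same conditional law as under $P$. This proves (a) for large $M$.

For (b), write $V_{P_\xi}(q)=\sum_{j\le M}w_j(q,\xi_j)$, where $w_j$ is the contribution of block $j$ and $|w_j|\le C'/M$. Let $\bar w_j(q)$ be its average over $\xi_j$. By (C.3), $\sum_j\bar w_j(q)=V_P(q)+\Gamma_{t,f}(q)$.

Condition on the sample and on the learner's randomization, so that $\hat q$ is fixed. At most $N$ blocks have been visited, and the remaining $\xi_j$ are still independent and uniform. Hence
$$E\Big|\sum_j\{w_j(\hat q,\xi_j)-\bar w_j(\hat q)\}\Big|\le\frac{2C'N}M+\frac{C'}{\sqrt M}.$$
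This is at most $\epsilon$ for large $M$. ∎

### C.2 Proofs of the results in Section 3

**Proof of Theorem 3.1.**

**Step 1.** We bound the empirical process. Let $\mathcal G$ contain, for all $a$ and $t$, the functions
$$h(I_t^a-I_{t-1}^af),\qquad hI_t^a(\tilde Y_{t+1}^a-f),\qquad k_t^a(I_{t-1}^a\tilde Y_t^a-I_t^a\tilde Y_{t+1}^a).$$
Here $h$, $f$, $k_t^a$ and the fitted functions inside $\tilde Y$ all range over their respective classes.

Each of $\mathcal F_t^\pi$, $\mathcal F_t^\mu$ and $\mathcal H_t$ is a union of at most $d^{2s}$ bounded classes. Each of those is a monotone transform of a linear space of dimension at most $2s$, and so has VC-subgraph dimension $O(s)$.

A member of $\mathcal G$ is a Lipschitz function of at most $2T+1$ members of these classes and of $\{k_t^a\}$. Both the Lipschitz constant and the envelope are at most $\Lambda(1+|Y|)$. Cover each constituent class under the measure reweighted by $(1+|Y|)^2$. This gives the entropy condition of Lemma B.4 with $H=\Lambda\{s\log(ed)+v\}$. Consequently,
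$$Z_N:=\sup_{\mathcal G}|\mathbb P_N-P|+1/N\quad\text{satisfies}\quad EZ_N\le\Lambda r_N.$$

**Step 2.** We bound the bias of the pseudo-outcomes. Fix $a$, drop the superscript, and treat the fitted functions as fixed. Write $\|\cdot\|$ for the $L^1(P^a)$ norm. Put $e_{T+1}=0$ and
$$e_t=E(\tilde Y_t\mid\bar S_t,I_{t-1}=1)-\mu_t.$$
Conditioning on $A_t$ gives
$$e_t=(1-\pi_t/\hat\pi_t)(\hat\mu_t-\mu_t)+(\pi_t/\hat\pi_t)\,E^a(e_{t+1}\mid\bar S_t).$$
The true and fitted functions are bounded, and $\hat\pi_t\ge c_0$. Therefore
$$\|e_t\|\le\Lambda\min\{\|\hat\pi_t-\pi_t\|,\|\hat\mu_t-\mu_t\|\}+\|e_{t+1}\|/c_0.\tag{C.4}$$

**Step 3.** We bound the error of whichever model is correct. Clipping and $g$ are monotone. Hence, for any $f,f'$ both in $\mathcal F_t^\pi$ or both in $\mathcal F_t^\mu$, some $h\in\mathcal H_t$ satisfies $h(f-f')=|f-f'|$.

If the PS model is correct at $t$, its criterion is at most $Z_N$ at the truth, and so at most $2Z_N$ at $\hat\pi_t$. Choosing $h$ as above yields
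$$E(I_{t-1}|\hat\pi_t-\pi_t|)\le3Z_N.$$

If the OR model is correct at $t$, then $|E\{hI_t(\tilde Y_{t+1}-\mu_t)\}|\le\|e_{t+1}\|$ for all $h$. The same argument yields
$$E(I_t|\hat\mu_t-\mu_t|)\le3Z_N+2\|e_{t+1}\|.$$

By (A.1), each left side is at least $c_0^T$ times the corresponding norm. Backward induction in (C.4) now gives $\|e_t\|\le\Lambda Z_N$ for every $t$.

**Step 4.** We compare $\hat V(q)$ with (2.2). The population mean of its $(a,t)$ term differs from the corresponding term of (2.2) by $E\{k_t(I_{t-1}e_t-I_te_{t+1})\}$. Since $0\le k_t\le1$, Steps 1 and 3 give
$$\sup_{q\in\mathcal Q}|\hat V(q)-V_P(q)|\le\Lambda Z_N.$$
The regret bound follows from the definition of $\hat q$, and the certificate from Markov's inequality. ∎

**Proof of Theorem 3.2.**

(a) Let $t$ attain the maximum in $D_P(q)$. Set
$$h^a=\operatorname{sign}\{R_t^a-E^a(R_t^a\mid\bar S_t)\},\qquad f^a=\frac\kappa2\{h^a-E^a(h^a\mid\bar S_t)\}.$$
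Both $f$ and $-f$ satisfy (4.1), and $\Gamma:=\Gamma_{t,f}(q)=\kappa D_P(q)/2$. We may clip $\hat V$ to $[-C',C']$ without increasing its risk. Apply Theorem 4.1 to $\pm f$ and let $\epsilon\to0$. The maximal risk is then at least
$$\tfrac12E_P\{|\hat V-V_P(q)-\Gamma|+|\hat V-V_P(q)+\Gamma|\}\ge\Gamma.$$

(b) The upper bound is Theorem 3.1 with $\mathcal Q=\{q\}$. Its proof is unaffected by failure of (2.1) on a null set.

For the lower bound, consider the following reference laws. The covariates other than the intercept are uniform on the cube and independent of the past. The outcome is an independent random sign times $C_0/2$. Each $\pi_u(1\mid\cdot)$ is either a constant $p_u\in\{1/3,1/2\}$, or $g$ applied to the last coordinate of $S_u$ when $u\ge2$.

These laws satisfy Assumption 3 with $c=1/4$, $C=C_0/2$, $\alpha=1/2$ and $\kappa=C_0/4$. Their neighborhoods lie in the restricted class. By (a), it suffices to show that (2.1) holds almost everywhere if $D_P(q)=0$ at all these laws.

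Fix $a$ and $t<T$, and first take all PS functions constant. Then
$$\sum_{b:\,\bar b_t\ne\bar a_t}Q(a,b,\bar x_T)\prod_up_u^{b_u}(1-p_u)^{1-b_u}$$
is almost everywhere a function of $\bar x_t$, for each $p\in\{1/3,1/2\}^T$. The matrix of products, indexed by $(p,b)$, is a tensor power of an invertible $2\times2$ matrix. Hence each $Q(a,b,\cdot)$ with $\bar b_t\ne\bar a_t$ is almost everywhere a function of $\bar x_t$.

Next take constant PS functions for $u\le t$, and the nonconstant ones, denoted $y_u$, for $u>t$. The same inversion over $u\le t$ shows that, for each $\bar b_t\ne\bar a_t$ and almost every $\bar x_t$, the polynomial
$$\sum_{b_{t+1},\dots,b_T}Q(a,b,\bar x_t)\prod_{u>t}y_u^{b_u}(1-y_u)^{1-b_u}$$
is almost everywhere constant on an open box. It is therefore constant. Evaluating it at the vertices of the unit cube shows that $Q$ does not depend on $b_{t+1},\dots,b_T$. Taking $t=\tau(a,b)$ gives (2.1) for $\tau<T$, and the case $\tau=T$ is automatic. ∎

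**Proof of Theorem 3.3.**

(a) For each $t<T$ with $\omega_t>0$, put
$$w_t=\omega_t/\omega,\qquad f_t^a=-K(\mu_{t+1}^a-\mu_t^a)/w_t.$$
If $\omega=0$, take $w_1=1$ and $f_1=0$ instead. Each $f_t$ satisfies (4.1). Write $\Gamma_t=\Gamma_{t,f_t}$. The increments telescope, so
$$\sum_tw_t\Gamma_t(q)=-K\,E^q\{\mathbb 1(\tau\le T)(\mu_T^A-\mu_\tau^A)\}=-K\{V_P(q)-V_P^\circ(q)\}.$$
By Lemma B.1, every regime therefore satisfies
$$\sum_tw_t\{V_P(q)+\Gamma_t(q)\}\le V^{\rm stop}(P)-(K-1)\{V_P(q)-V^{\rm stop}(P)\}.\tag{C.5}$$

Mix the priors of Theorem 4.1 with weights $w_t$. All values involved are bounded. As $\epsilon\to0$, the Bayes mean of $V_{P'}(\hat q)$ converges to the $P^N$-mean of the left side of (C.5) at $q=\hat q$. This proves (3.1).

For (3.2), use $K=1$. By (C.5), $\min_t\{V_P(\hat q)+\Gamma_t(\hat q)\}\le V^{\rm stop}(P)$. Hence, for $x>0$,
$$\{\hat L>V^{\rm stop}(P)+x\}\subseteq\bigcup_t\{\hat L>V_P(\hat q)+\Gamma_t(\hat q)+x\}.$$
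Under the $t$th prior, the $t$th event has probability at most $\delta+\epsilon/x$, by coverage, Theorem 4.1(b) and Markov's inequality. Under $P^N$ its probability is larger by at most $\epsilon$. Sum over the at most $T-1$ indices, let $\epsilon\to0$, and then let $x\to0$.

(b) Use the single index $t=1$, with
$$f^a=-K(\mu_T^a-\mu_1^a)/(1-\pi_1^a).$$
This satisfies (4.1) because $K\omega/c\le\kappa$. For a covariate-based regime, $R_1^a=(1-\pi_1^a)Q$. Hence
$$\Gamma_{1,f}(q)=-K\{V_P(q)-E^q\mu_1^A(S_1)\}.$$
Since $E^q\mu_1^A(S_1)\le V^{\rm base}(P)$, inequality (C.5) holds with $V^{\rm base}$ and one term. The rest of the proof is unchanged. ∎

**Proof of Corollary 3.4.** A deterministic committed regime is described by finitely many maps. Each assigns to a history with no earlier override either "continue" or a path to commit to. Enumerate the regimes whose maps have, for each fixed treatment history, level sets in the algebra generated by rational boxes.

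At any $P$, the maps of $q^{\rm stop}$ agree with such maps outside an event of arbitrarily small probability. The OR functions are bounded, so (2.2) shows that the enumerated values have supremum $V^{\rm stop}(P)$.

Let $\mathcal Q_N$ consist of the first $N$ regimes, so that $v\le\log_2N$. Apply Theorem 3.1 with $c_0\downarrow0$, $C_0\uparrow\infty$ and $\delta\downarrow0$ so slowly that $\Lambda r_N/\delta\to0$. Each fixed class is eventually contained in the class used. The resulting sequence is honest, and its certificate converges to $V^{\rm stop}(P)$. This proves (a).

For (b), choose $\kappa\ge\omega/c$. Since $\mathcal N(P)\subseteq\mathcal M(c',C')$, an honest sequence provides $\delta_N$-certificates on $\mathcal N(P)$ with $\delta_N\to0$. Now apply (3.2).

For (c), enumerate baseline regimes instead and apply Theorem 3.3(b). ∎

### C.3 Proof of the result in Section 5

**Proof of Proposition 5.1.** Let $V_t^*$ be the optimal continuation value given $(\bar S_t,\bar A_{t-1})$. Suppose we take an optimal action at $t$ and toss fair coins afterwards. The coins all agree with a given optimal regime with probability $2^{t-T}$. By nonnegativity, some fixed continuation starting with the optimal action has value at least $2^{t-T}V_t^*$. Taking $t=1$ gives the bound on $V^{\rm base}$.

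Put $k=T-t+1$. We show by backward induction that $E(J_t\mid\bar S_t,\bar A_{t-1})\ge m_kV_t^*$. If $A_t$ is optimal, continuing gives $J_t\ge m_{k-1}V_t^*$. Otherwise the other action is optimal, and $J_t\ge G_t\ge2^{1-k}V_t^*$. Since $m_{k-1}\ge2^{1-k}$ and the first event has probability at least $p$, the claim follows. Also $m_1=1$ and $m_k\ge pm_{k-1}$, so $m_T\ge p^{T-1}$.

For equality, let $X_1,\dots,X_T$ be independent fair bits. Let $S_t$ contain the two indicators
$$S_{t,j}=\mathbb 1(\bar A_{t-1}=\bar X_{t-1},\ X_t=j),\qquad j\in\{0,1\}.$$
Let $S_1$ also contain an intercept and an independent uniform variable. Set
$$\pi_t(1\mid\cdot)=g\{\operatorname{logit}(p)(S_{t,1}-S_{t,0})\},\qquad Y=\mathbb 1(A=\bar X_T)+\varepsilon,$$
with independent standard normal $\varepsilon$.

Then $\mu_t^a=2^{t-T}S_{t,a_t}$, so all models are correct, $V^{\rm opt}=1$ and $V^{\rm base}=2^{1-T}$. While all earlier treatments match their bits, the recommendation is optimal with probability $p$. After a mismatch, every action is optimal and has value zero. Each inequality in the induction is thus an equality, and $V^{\rm stop}=m_T$. ∎

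## D Proofs of the auxiliary lemmas

**Proof of Lemma B.1.** Until its first override, a regime can be simulated by drawing $W\sim P$ and presenting the observed treatments as recommendations. In this coupling, $\tau$ is a randomized stopping time for the filtration generated by $(\bar S_t,\bar A_t)$.

Any path that the regime eventually delivers agrees with the observed treatments before $\tau$ and differs at $\tau$. Hence $V_P^\circ(q)\le E(G_\tau)$. The process $J$ is a supermartingale that dominates $G$, so $E(G_\tau)\le E(J_1)$.

For a committed regime, summing $Q\Pi$ over all $b$ with $\tau(a,b)=u\le T$ gives
$$k_u^a(1-\pi_u^a)\prod_{r<u}\pi_r^a,$$
which is a function of $\bar S_u$. Thus $R_t^a$ is a function of $\bar S_t$. In the corresponding term of (1.1), we may replace $Y$ by $\mu_u^a$. This gives $V_P(q)=V_P^\circ(q)$, and (A.1) gives (2.2).

Finally, stop at the first $t$ with $J_t=G_t$, and commit to a path that attains $G_t$. The process $J$ is a martingale up to that time, so this committed regime has value $E(J_1)$. ∎

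**Proof of Lemma B.2.** Identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$. Put
$$U=\mathbb 1(z<\lfloor Lp\rfloor),\qquad p[z]=p+(1-\eta)\big(U-\lfloor Lp\rfloor/L\big).$$
The average of $p[z]$ is $p$. It is within $1/L$ of $(1-\eta)U+\eta p$, which gives the stated bounds for $L\ge2/(\eta c)$.

Fix $j$, let $\lambda_b=\Pr(U=j\mid B=b)$, and define
$$\chi_j=\frac{\mathbb 1(U=j)-\lambda_{1-j}}{\lambda_j-\lambda_{1-j}}.$$
Its conditional mean given $B$ is $\mathbb 1(B=j)$.

Write $p_j=\Pr(B=j)$. As $L\to\infty$, uniformly in $p\in[c,1-c]$,
$$\lambda_{1-j}\to\eta p_j,\qquad\lambda_j\to1-\eta+\eta p_j.$$
The denominator is therefore positive for large $L$, and the two values of $\chi_j$ converge uniformly to $(1-\eta p_j)/(1-\eta)$ and $-\eta p_j/(1-\eta)$. Both limits lie in the required interval, at distance at least $\eta c/(1-\eta)$ from its endpoints. The bounds on $\chi_j$ follow for large $L$. ∎
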